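\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}

\begin{document}

\title{A short proof of the Boreale--Collodi bound\\ for Carleman linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Boreale and Collodi for truncated
Carleman linearization, with the same hypotheses and constants. The bound applies
to linear observables of a nonlinear polynomial system with an equilibrium at the
origin, given an a priori bound on the trajectory. We show that the largest error
in each of a sequence of overlapping degree ranges obeys a scalar differential
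inequality, and that a weighted sum of these inequalities telescopes. This replaces
the Dyson--Duhamel expansion of the original proof. No matrix exponential, infinite
series or multiple integral is needed, and both signs of the logarithmic norm are
treated at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear differential equations are much easier to analyze than nonlinear ones,
whether the aim is to enclose reachable states or to run a quantum solver.
\emph{Carleman linearization}~\cite{Carleman,KS} makes linear methods available for
polynomial systems. It regards every monomial in the state as a separate unknown,
and obtains a finite linear model by discarding the monomials above some degree
\(D\). Applications to reachability~\cite{FS} and to quantum
algorithms~\cite{Liu,Costa} depend on an explicit bound for the resulting error.

Boreale and Collodi~\cite[Th.~2]{BC} proved such a bound for linear observables and
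polynomial vector fields of any degree \(p\ge2\) that vanish at the origin. It
requires an a priori bound on the trajectory, but neither dissipativity nor a short
time horizon. Their proof expands the exponential of the truncated Carleman matrix
in a Dyson series, identifies the terms that can be nonzero, estimates the matrix
product in each of them, and integrates over a simplex.

The present paper proves the same theorem in two elementary steps, without solving
the error equation. First, we differentiate the largest error among the monomials
whose degrees lie in a suitable range. This gives a chain of \(D\) scalar
inequalities, each coupled only to the next. Second, we add these inequalities with
explicit weights, so that all the unknowns on the right-hand side cancel. The weights
are the time derivatives of the summands in the desired bound, and one integration
completes the proof. The bound and its corollaries are due to Boreale and Collodi;
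our contribution is the argument.

\paragraph*{Related Work.}
The closest work is~\cite{BC}, which contains the only earlier proof of the general
statement known to us. We take from it the ranges of degrees, which occur there as
supports of the Dyson terms, and the row-sum estimates for the linear and nonlinear
parts. What we need of these is proved again below.

For quadratic systems the bound is that of Forets and Pouly~\cite[Th.~4.2]{FP}. They
integrate the error equations from the top degree downwards and evaluate the
resulting nested integral. Liu et al.~\cite{Liu} and Costa et al.~\cite{Costa} use
repeated integration over groups of degrees for dissipative systems with one
homogeneous nonlinearity. Like these works, we start from the equations for the
errors in each degree. Amini et al.~\cite{Amini} give estimates of another form for
analytic vector fields. Das et al.~\cite[Prop.~47]{Das} have a short inductive proof
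of a different bound, which is restricted to quadratic systems and needs a smallness
condition.

Our tools are classical. Differentiating a norm along a solution is the standard use
of the logarithmic norm of Dahlquist and Lozinskii; see~\cite{Soderlind}. Controlling
a system by several scalar quantities that obey coupled inequalities is the method of
vector Lyapunov functions~\cite{Bellman}. Our weights solve the adjoint of the
comparison system, and the cancellation is the one familiar from the telescoping
proof of Taylor's formula.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prel} recalls the truncated system. Section~\ref{sec:conv} states
the results and outlines the argument. Section~\ref{sec:exp} illustrates it on two
examples and compares it with the earlier proofs. The proofs, which do not depend on
Section~\ref{sec:exp}, are in Section~\ref{sec:proofs}, and
Section~\ref{sec:conclusion} concludes.

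\section{Carleman Linearization}\label{sec:prel}

For \(\beta\in\N^n\), write \(x^\beta=\prod_i x_i^{\beta_i}\) and
\(|\beta|=\sum_i\beta_i\), and let \(e_1,\dots,e_n\) be the unit multi-indices. Let
\(x(t)\in\R^n\) solve
\begin{equation}\label{eq:system}
  \dot x_i=f_i(x)=\sum_{1\le|\gamma|\le p}c_{i\gamma}x^\gamma
  \quad(1\le i\le n),\qquad x(0)=x_0,
\end{equation}
on \([0,T]\), where \(p\ge2\). There is no constant term, so \(f(0)=0\). By the
product rule, the functions \(y_\beta(t)=x(t)^\beta\) satisfy the linear equations
\begin{equation}\label{eq:lift}
  \dot y_\beta=\sum_{i=1}^n\beta_i\sum_{1\le|\gamma|\le p}
  c_{i\gamma}\,y_{\beta-e_i+\gamma}.
\end{equation}
Here and below, terms with \(\beta_i=0\) are omitted.

Fix \(D\ge1\). The \emph{truncated Carleman linearization} sets \(z_\beta:=0\) for
\(|\beta|>D\), and requires the family \(z\) to satisfy \eqref{eq:lift} and
\(z_\beta(0)=x_0^\beta\) for \(1\le|\beta|\le D\). This is the finite system
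\(\dot z=Az\) of~\cite{BC}, written in coordinates. Define the \emph{monomial errors}
\[
  \eta_\beta(t):=x(t)^\beta-z_\beta(t)\qquad(|\beta|\ge1).
\]
For \(1\le|\beta|\le D\), the family \(\eta\) satisfies \eqref{eq:lift} by linearity,
and \(\eta_\beta(0)=0\). For \(|\beta|>D\), we simply have \(\eta_\beta=x^\beta\).
The error in a linear observable \(g(x)=\sum_i v_ix_i\) is
\[
  \epsilon_D(t;x_0):=\Bigl|g(x(t))-\sum_{i=1}^n v_iz_{e_i}(t)\Bigr|
  =\Bigl|\sum_{i=1}^n v_i\eta_{e_i}(t)\Bigr|.
\]

\section{Statement and Overview of the Main Results}\label{sec:conv}

\subsection{Notation and set up}

Let \(F_1\) be the matrix of the linear part of \(f\), so that
\((F_1)_{i\ell}=c_{ie_\ell}\). Its logarithmic norm and the size of the nonlinear
part are
\[
  \mu_1:=\max_i\Bigl((F_1)_{ii}+\sum_{\ell\ne i}|(F_1)_{i\ell}|\Bigr),
  \qquad
  C_2:=\max_i\sum_{2\le|\gamma|\le p}|c_{i\gamma}|.
\]
We assume
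\begin{equation}\label{eq:R}
  \sup_{t\in[0,T]}\|x(t)\|_\infty\le R<+\infty,
\end{equation}
and put
\[
  h:=p-1,\qquad R_+:=\max(R,1),\qquad
  k_D:=\lceil D/h\rceil-1,\qquad P_j:=\prod_{r=0}^{j-1}(1+rh),
\]
with \(P_0=1\). Time enters through
\[
  \Theta(t):=\int_0^t e^{\lambda s}\,ds,
  \qquad\text{where}\quad \lambda:=\max(\mu_1,h\mu_1).
\]
Since \(\lambda=\min(\mu_1,0)+h\max(\mu_1,0)\), this is the function \(\Theta\)
of~\cite{BC}. The bracket \([S]\) is \(1\) if the statement \(S\) holds, and \(0\)
otherwise.

\subsection{Statement of the results}

The following are Theorem~2 and Corollaries~1 and~2 of~\cite{BC}.

\begin{theorem}[General bound]\label{thm:main}
Assume \eqref{eq:system} and \eqref{eq:R}. For every linear observable
\(g(x)=\sum_iv_ix_i\), every \(D\ge1\) and every \(t\in[0,T]\),
\begin{equation}\label{eq:main}
  \epsilon_D(t;x_0)\le
  \|v\|_1DC_2R^{D+1}R_+^{h-1}
  \sum_{j=k_D}^{D-1}P_jC_2^j\frac{\Theta(t)^{j+1}}{(j+1)!}.
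\end{equation}
\end{theorem}

The geometric estimates are expressed in terms of \(\rho:=hC_2\Theta(T)\).

\begin{corollary}[First-tail geometric regime]\label{cor:first}
In the setting of Theorem~\ref{thm:main}, if \(\rho<1\), then
\[
  \sup_{t\in[0,T]}\epsilon_D(t;x_0)\le
  \frac{\|v\|_1\rho R^2R_+^{2h-2}}{1-\rho}\,(R^h\rho)^{k_D}.
\]
The right-hand side tends to \(0\) as \(D\to\infty\) if also \(R^h\rho<1\).
\end{corollary}

\begin{corollary}[Last-tail geometric regime]\label{cor:last}
In the setting of Theorem~\ref{thm:main}, if \(\rho>1\) and \(R\rho<1\), then
\[
  \sup_{t\in[0,T]}\epsilon_D(t;x_0)\le
  \frac{\|v\|_1\rho RR_+^{h-1}}{\rho-1}\,(R\rho)^{hk_D},
\]
and the right-hand side tends to \(0\) as \(D\to\infty\).
\end{corollary}

\subsection{Proof overview}

The proof of Theorem~\ref{thm:main} has two steps.

\begin{enumerate}
\item \textbf{Differentiating a maximum.}
Let \(E_j\) be the largest error among the retained monomials of degree between
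\(1+j\) and \(1+jh\). Consider equation \eqref{eq:lift} for a monomial that attains
this maximum. Its linear terms are controlled by \(E_j\), and its retained nonlinear
terms by \(E_{j+1}\). It can contain discarded monomials only if \(j\ge k_D\).

\item \textbf{Telescoping.}
Let \(u_j\) be the derivative of \(P_jC_2^j\Theta^{j+1}/(j+1)!\). As \(\tau\) runs
from \(0\) to \(t\), the sum \(\sum_j u_j(t-\tau)E_j(\tau)\) goes from \(0\) to
\(E_0(t)\), the largest error in a state coordinate. When its derivative is estimated
by step~1, only the contributions of the discarded monomials survive. These integrate
to \eqref{eq:main}.
\end{enumerate}

\section{Examples and comparison}\label{sec:exp}

Since the bound is unchanged, we refer to~\cite[Sect.~4]{BC} for numerical
experiments. The examples here show how the proof works.

\subsection{Example 1: Van der Pol system}

Consider \(\dot x_1=x_1-x_2-x_1^3/3\), \(\dot x_2=x_1\), as in~\cite{BC}, and take
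\(D=3\). Then \(h=2\), \(\mu_1=2\), \(\lambda=4\), \(C_2=1/3\) and \(k_D=1\). The
maxima \(E_0,E_1,E_2\) range over the degrees \(\{1\}\), \(\{2,3\}\) and \(\{3\}\).
With \(W=R^4R_+\), step~1 gives
\[
  \dot E_0\le4E_0+\tfrac13E_1,\qquad
  \dot E_1\le8E_1+E_2+W,\qquad
  \dot E_2\le12E_2+W.
\]
The weights \(u_0=e^{4s}\), \(u_1=\frac13e^{4s}\Theta(s)\) and
\(u_2=\frac16e^{4s}\Theta(s)^2\) solve the transposed homogeneous system
\[
  u_0'=4u_0,\qquad u_1'=8u_1+\tfrac13u_0,\qquad u_2'=12u_2+u_1.
\]
The weighted sum in step~2 therefore has derivative at most
\(W\,(u_1+u_2)(t-\tau)\). Integration gives
\(E_0(t)\le W\bigl(\Theta(t)^2/6+\Theta(t)^3/18\bigr)\), in agreement with
\eqref{eq:main}.

\subsection{Example 2: a case of equality}

Consider the scalar equation \(\dot x=-x+x^2\) with \(x_0=1\), whose solution is
constant. Here \(h=C_2=R=1\) and \(\lambda=-1\). The errors satisfy
\[
  \dot\eta_m=-m\eta_m+m\eta_{m+1},\quad \eta_m(0)=0\quad(1\le m\le D),
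  \qquad \eta_{D+1}=1.
\]
They are nonnegative, by downward induction on \(m\), so \(E_j=\eta_{j+1}\) for
\(j<D\). Both steps then hold with equality, and for \(g(x)=x\) both sides of
\eqref{eq:main} equal \((1-e^{-t})^D\).

\subsection{Discussion}

The proof in~\cite[Sect.~5]{BC} uses six lemmas. The first contains the degree and
row-sum estimates, whose content is also present in our Lemma~\ref{lem:chain}. The
next three are standard: variation of parameters, Duhamel's formula, and the Dyson
expansion with its convergence. The last two estimate the exponential of the linear
part degree by degree, follow a row vector through a product of \(2j+1\) matrices,
rearrange the exponents for each sign of \(\mu_1\), and evaluate a \(j\)-dimensional
integral by symmetrization.

In place of these five lemmas we use the derivative of a maximum and the scalar
identity \eqref{eq:weights}. The two signs of \(\mu_1\) are covered by one
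inequality: \(a\mu_1\le\lambda\) for \(1\le a\le h\). The constants agree because
\(u_j\) is the bound of~\cite{BC} for the \(j\)-th Dyson term, normalized and with
the factor \(e^{\mu_1s}\) replaced by \(e^{\lambda s}\). For \(p=2\), the bound
\eqref{eq:main} becomes \(\|v\|_1R^{D+1}(C_2\Theta(t))^D\). Thus we also obtain the
estimate of~\cite[Th.~4.2]{FP} without its \(D\)-fold integral.

\section{Proofs}\label{sec:proofs}

Abbreviate \(W:=R^{D+1}R_+^{h-1}\) and \(b_j:=(1+jh)C_2\). For \(0\le j\le D-1\),
define
\[
  I_j:=\{\beta\in\N^n:\ 1+j\le|\beta|\le\min(D,1+jh)\},
  \qquad
  E_j(\tau):=\max_{\beta\in I_j}|\eta_\beta(\tau)|,
\]
and put \(E_D:=0\). For \(j<D\), the function \(E_j\) is the maximum of finitely many
\(C^1\) functions \(\pm\eta_\beta\). It is therefore Lipschitz on \([0,T]\), and
differentiable almost everywhere. Also, \(E_j(0)=0\).

\subsection{A chain of differential inequalities}

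\begin{lemma}[Growth of the maxima]\label{lem:chain}
For \(0\le j\le D-1\), almost everywhere on \([0,T]\),
\begin{equation}\label{eq:chain}
  \dot E_j\le(j+1)\lambda E_j+b_jE_{j+1}+[j\ge k_D]\,DC_2W.
\end{equation}
\end{lemma}

\begin{proof}
Let \(E_j\) be differentiable at \(\tau\in(0,T)\). Choose \(\beta\in I_j\) and
\(\sigma=\pm1\) with \(\sigma\eta_\beta(\tau)=E_j(\tau)\). The function
\(E_j-\sigma\eta_\beta\) has a minimum at \(\tau\), so at that time \eqref{eq:lift}
gives
\[
  \dot E_j=\sigma\dot\eta_\beta
  =\sum_i\beta_i\Bigl((F_1)_{ii}E_j
   +\sum_{\ell\ne i}(F_1)_{i\ell}\,\sigma\eta_{\beta-e_i+e_\ell}
   +\sum_{2\le|\gamma|\le p}c_{i\gamma}\,\sigma\eta_{\beta-e_i+\gamma}\Bigr).
\]
Each index \(\beta-e_i+e_\ell\) has degree \(|\beta|\), so its error is at most
\(E_j\) in absolute value. Each index \(\delta=\beta-e_i+\gamma\) in the last sum
satisfies \(j+2\le|\delta|\le1+(j+1)h\). If \(|\delta|\le D\), then
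\(\delta\in I_{j+1}\) and \(|\eta_\delta|\le E_{j+1}\). Otherwise
\(D<|\delta|\le D+h\), so \(|\eta_\delta|=|x^\delta|\le W\) by \eqref{eq:R}. This
second case requires \(D\le(j+1)h\), that is, \(j\ge k_D\). Hence
\[
  \dot E_j\le|\beta|\mu_1E_j+|\beta|C_2\bigl(E_{j+1}+[j\ge k_D]\,W\bigr).
\]
Now \(|\beta|\mu_1\le(j+1)\lambda\), because \(1\le|\beta|/(j+1)\le h\). Together
with \(|\beta|\le1+jh\) and \(|\beta|\le D\), this gives \eqref{eq:chain}.
\end{proof}

\subsection{General bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \(j\ge0\) and \(s\ge0\), define the nonnegative weights
\[
  u_j(s):=P_jC_2^j\,e^{\lambda s}\,\frac{\Theta(s)^j}{j!},
\]
and put \(u_{-1}:=0\). Since \(\Theta'=e^{\lambda s}=1+\lambda\Theta\) and
\(P_jC_2^j=b_0\cdots b_{j-1}\), the product rule gives
\begin{equation}\label{eq:weights}
  u_j'=(j+1)\lambda u_j+b_{j-1}u_{j-1},\qquad u_j(0)=[j=0].
\end{equation}
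Fix \(t\in[0,T]\) and consider the Lipschitz function
\[
  V(\tau):=\sum_{j=0}^{D-1}u_j(t-\tau)E_j(\tau),\qquad0\le\tau\le t.
\]
It satisfies \(V(0)=0\) and \(V(t)=E_0(t)\). By \eqref{eq:chain} and
\eqref{eq:weights}, with the weights evaluated at \(t-\tau\), we have almost
everywhere
\[
  \dot V=\sum_{j=0}^{D-1}\bigl(u_j\dot E_j-u_j'E_j\bigr)
  \le\sum_{j=0}^{D-1}\bigl(b_ju_jE_{j+1}-b_{j-1}u_{j-1}E_j\bigr)
   +DC_2W\sum_{j=k_D}^{D-1}u_j.
\]
The first sum on the right telescopes to zero, since \(u_{-1}=0\) and \(E_D=0\).
Integrating over \([0,t]\),
\[
  E_0(t)\le DC_2W\sum_{j=k_D}^{D-1}\int_0^tu_j(s)\,ds
  =DC_2W\sum_{j=k_D}^{D-1}P_jC_2^j\frac{\Theta(t)^{j+1}}{(j+1)!}.
\]
As \(\epsilon_D(t;x_0)\le\|v\|_1E_0(t)\), this proves \eqref{eq:main}.
\end{proof}

\begin{remark}[Time-dependent coefficients]\label{rem:time}
The coefficients of \(f\) enter the proof only in Lemma~\ref{lem:chain}, and only at
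a single instant. Theorem~\ref{thm:main} therefore holds, with the same proof, when
the \(c_{i\gamma}\) in \eqref{eq:system} and \eqref{eq:lift} are continuous functions
of time, provided \(\mu_1\) and \(C_2\) are replaced by their maxima over \([0,T]\).
\end{remark}

\subsection{Geometric corollaries}

For completeness we derive the corollaries, by the same summation as in~\cite{BC}.
We have \(P_j\le h^jj!\), and \(D\le(j+1)h\) for \(j\ge k_D\). Since \(\Theta\) is
increasing, \eqref{eq:main} implies
\begin{equation}\label{eq:geom}
  \sup_{t\in[0,T]}\epsilon_D(t;x_0)\le\|v\|_1W\sum_{j=k_D}^{D-1}\rho^{j+1}.
\end{equation}
Note also that \(0\le D-1-hk_D\le h-1\), and that \(k_D\to\infty\) as \(D\to\infty\).

\begin{proof}[Proof of Corollary~\ref{cor:first}]
The sum in \eqref{eq:geom} is at most \(\rho^{k_D+1}/(1-\rho)\), and
\[
  W=R^2R^{hk_D}R^{D-1-hk_D}R_+^{h-1}\le R^2R_+^{2h-2}R^{hk_D}.\qedhere
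\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:last}]
The sum in \eqref{eq:geom} is at most \(\rho^{D+1}/(\rho-1)\). Since \(R\rho<1\) and
\(D\ge hk_D\),
\[
  W\rho^{D+1}=\rho RR_+^{h-1}(R\rho)^D\le\rho RR_+^{h-1}(R\rho)^{hk_D}.\qedhere
\]
\end{proof}

\section{Conclusion and Further Work}\label{sec:conclusion}

The Boreale--Collodi bound follows from one family of scalar differential
inequalities and one telescoping sum. The argument also allows continuous
time-dependent coefficients (Remark~\ref{rem:time}). It relies on the hypothesis
\(f(0)=0\): a constant term lowers degrees, so that \(E_j\) would no longer be coupled
only to \(E_{j+1}\). It would be interesting to find degree ranges and explicit
weights that handle such a term.

\begin{thebibliography}{99}

\bibitem{Amini}
A.~Amini, C.~Zheng, Q.~Sun and N.~Motee.
Carleman linearization of nonlinear systems and its finite-section approximations.
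\emph{Discrete and Continuous Dynamical Systems, Series B}, 30, 2025.

\bibitem{Bellman}
R.~Bellman.
Vector Lyapunov functions.
\emph{Journal of the SIAM, Series A: Control}, 1:32--34, 1962.

\bibitem{BC}
M.~Boreale and L.~Collodi.
New convergence results for Carleman linearization.
arXiv:2606.24473, 2026.

\bibitem{Carleman}
T.~Carleman.
Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes
d'\'equations diff\'erentielles non lin\'eaires.
\emph{Acta Mathematica}, 59:63--87, 1932.

\bibitem{Costa}
P.~C.~S. Costa, P.~Schleich, M.~E.~S. Morales and D.~W. Berry.
Further improving quantum algorithms for nonlinear differential equations via
higher-order methods and rescaling.
arXiv:2312.09518, 2023.

\bibitem{Das}
S.~Das, M.~Pandita, U.~Varetto and J.~B. Wang.
Contour-integral quantum algorithm for nonlinear dynamics.
arXiv:2612.03850, 2026.

\bibitem{FP}
M.~Forets and A.~Pouly.
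Explicit error bounds for Carleman linearization.
arXiv:1711.02552, 2017.

\bibitem{FS}
M.~Forets and C.~Schilling.
Reachability of weakly nonlinear systems using Carleman linearization.
arXiv:2108.10390, 2021.

\bibitem{KS}
K.~Kowalski and W.-H. Steeb.
\emph{Nonlinear Dynamical Systems and Carleman Linearization}.
World Scientific, 1991.

\bibitem{Liu}
J.-P. Liu, D.~An, D.~Fang, J.~Wang, G.~H. Low and S.~Jordan.
Efficient quantum algorithm for nonlinear reaction-diffusion equations and energy
estimation.
arXiv:2205.01141, 2022.

\bibitem{Soderlind}
G.~S\"oderlind.
The logarithmic norm. History and modern theory.
\emph{BIT Numerical Mathematics}, 46:631--652, 2006.

\end{thebibliography}

\end{document}
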